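# A Square Root Law for Cross-Validated Sobolev Classifiers under a Hard Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. examples with labels $\pm1$. Consider the classifier that minimizes the empirical logistic risk plus $\lambda\|f\|^2$ over a Sobolev space of order $s>d/2$ on a domain in $\mathbb R^d$. Under a hard margin condition, its excess risk is known to be exponentially small if $\lambda$ is a suitable constant, which depends on the unknown distribution. We determine the rate when $\lambda$ is chosen by cross-validation. Assume that the margin is $\delta>0$, that the log-odds belong to the space, and that the design density is bounded above and below on a regular support. For hold-out or $V$-fold validation of the logistic loss, over a grid whose lower end lies between $n^{-2s/d}$ and $n^{-s/d}$, the expected excess risk is $\exp\{-\Theta(\delta\sqrt n)\}$. This holds for every such distribution and for all $s$ and $d$. No estimator that adapts to the Sobolev radius at the classical rate has an exponent of larger order. Hold-out based on the number of misclassifications is strictly worse if the grid reaches $n^{-4s/(3d)}$.

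## 1 Introduction

Let $S\subset\mathbb R^d$ be a compact domain with smooth boundary, and let $(X_i,Y_i)$, $i\le n$, be a sample from a distribution $P$ on $S\times\{-1,1\}$. We write $\Pi$ for the law of $X$ and $\eta(x):=\mathbb E(Y\mid X=x)$. For a real function $f$, let $R_P(f)$ be the error probability of $\operatorname{sign}(f)$, and let $R_*$ be the Bayes risk, so that

$$R_P(f)-R_*=\int_{\{\operatorname{sign}f\ne\operatorname{sign}\eta\}}|\eta|\,d\Pi .$$

Fix a real $s>d/2$. Let $\mathcal H$ be the Sobolev space $\mathcal H^s(S)$ with any equivalent Hilbert norm $\|\cdot\|$. This includes the reproducing kernel Hilbert spaces of the Laplace and Matérn kernels. With $\ell(u):=\log(1+e^{-u})$, denote by $\hat f_\lambda$ the solution of

$$\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2\to\min,\quad f\in\mathcal H. \tag{1}$$

Koltchinskii and Beznosova [9] studied this problem when $|\eta|$ is bounded away from $0$ and the log-odds belong to $\mathcal H$. They proved that the expected excess risk is at most $e^{-cn}$ for fixed $\lambda$ in a certain window. The upper end of the window depends on $P$. In practice $\lambda$ is cross-validated, and we ask how much of the exponential rate survives.

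Under the assumptions of Section 2, and for grids that extend far enough, *the exponent drops from $n$ to $\sqrt n$*, whatever the smoothness and the dimension. The reason can be described informally. With probability about $e^{-n\delta^2W}$, where $\delta$ is the margin, the labels in a small region of volume $W$ favour the wrong class in the training and validation data alike. Fitting this region improves the validation loss by about $\delta^2W$. But $\lambda$ is a global parameter, so the classifier must then fit noise in about $1/W$ other regions, which costs $1/(nW)$. Validation is therefore misled once $W$ exceeds $1/(\delta\sqrt n)$, and this has probability about $e^{-\delta\sqrt n}$.

Exponential rates were first found by Audibert and Tsybakov [1] for plug-in rules with a fixed bandwidth. After [9], they were extended to stochastic gradient methods [12, 14], to multiclass problems [17] and to the hinge loss [6]. In these results the tuning parameter is set using knowledge of $P$. For data-driven tuning one has oracle inequalities for the hold-out [10, 11], but their remainder terms are at least of order $1/n$, so they do not yield superpolynomial rates. Wahba and Wang [18] showed that extreme undersmoothing by generalized cross-validation has exponentially small probability. The event that decides our problem is a much milder undersmoothing. Hanneke and Moran [7] proved that no learner for an infinite concept class is exponentially fast on all distributions. Their bad distribution depends on the learner, whereas our lower bounds hold at each $P$ satisfying our assumptions. We know of no earlier determination of the order of the exponent for a cross-validated classifier of this type.

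## 2 Main Results

Put $\sigma(u):=1/(1+e^{-u})$. For $g\in\mathcal H$, let $P_g$ be the distribution under which $X\sim\Pi$ and $\mathbb P(Y=1\mid X)=\sigma(g(X))$. We assume throughout:

(a) $P=P_{f_*}$ for some $f_*\in\mathcal H$.

(b) The support $S_0$ of $\Pi$ is a finite union of compact domains with smooth boundaries. On $S_0$, $\Pi$ has a density bounded away from $0$ and $\infty$.

(c) $\delta:=\min_{S_0}|\eta|>0$, where $\eta=\tanh(f_*/2)$.

Write $|u|_\infty:=\sup_{S_0}|u|$ and fix $G\ge|f_*|_\infty$.

Next we describe the procedure. Fix $V\ge1$ and $\tau>0$. Let $I_0,I_1,\dots,I_V$ and $J_1,\dots,J_V$ be nonrandom subsets of $\{1,\dots,n\}$, each of size at least $\tau n$, with $I_v\cap J_v=\emptyset$ for $v\ge1$. Let $\hat f^v_\lambda$ solve (1) for the subsample $I_v$, and set

$$CV(\lambda):=\frac1V\sum_{v=1}^V\frac1{|J_v|}\sum_{i\in J_v}\ell\big(Y_i\hat f^v_\lambda(X_i)\big).$$

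The grid $\Lambda_n\subset(0,\infty)$ has at most $n^A$ points, with $A$ fixed. We require that its smallest point $\lambda_{\min}$ satisfy

$$\lambda_{\min}\ge n^{-2s/d},\qquad\lambda_{\min}\to0,$$

and that $\Lambda_n$ meet $[\lambda,2\lambda]$ for every $\lambda\in[\lambda_{\min},1]$. The lower limit is mild, since at $\lambda=n^{-2s/d}$ the fit already has of the order of $n$ degrees of freedom.

Given a tolerance $\gamma_n\ge0$ with $\gamma_n\to0$, define

$$\hat\lambda:=\max\Big\{\lambda\in\Lambda_n:\ CV(\lambda)\le\min_{\Lambda_n}CV+\gamma_n\Big\},\qquad\hat f_n:=\hat f^0_{\hat\lambda}.$$

Taking $\gamma_n=0$ and $I_0=\{1,\dots,n\}$ gives the usual $V$-fold cross-validation with refitting. Taking $V=1$ and $I_0=I_1$ gives the *hold-out*. Finally, with $\vee$ for the maximum and $\wedge$ for the minimum, let

$$b_n:=\delta\sqrt n\ \vee\ \delta^2n\lambda_{\min}^{d/(2s)}\ \vee\ n\gamma_n .$$

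**Theorem 1.** *Under (a)–(c), there are $c,C>0$ depending only on $\mathcal H,\Pi,G,V,\tau$ such that, for all large $n$,*

$$e^{-Cb_n}\le\mathbb E\big(R_P(\hat f_n)-R_*\big)\le\mathbb P\{R_P(\hat f_n)>R_*\}\le e^{-cb_n}.$$

If $\gamma_n=0$ and $\lambda_{\min}\le n^{-s/d}$, then $b_n=\delta\sqrt n$. The theorem also measures the effect of two common precautions. Stopping the grid at $n^{-2s/(2s+d)}$ raises the order of the exponent to $n^{2s/(2s+d)}$. A tolerance of order $n^{-1/2}$, the size of one standard error, leaves it at $\sqrt n$. A tolerance that decreases slowly enough brings it arbitrarily close to $n$.

The square root is not peculiar to cross-validation. Put

$$\Delta(f,g):=\int(\sigma(f)-\sigma(g))^2d\Pi .$$

Call a sequence of estimators $\tilde f_n$ *radius adaptive* if for every $G'$ there are $c',C'>0$ such that, for all large $n$,

$$\mathbb E_{P_g}\Delta(\tilde f_n,g)\le C'\big(R^{2d}n^{-2s}\big)^{1/(2s+d)} \tag{2}$$

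whenever $|g|_\infty\le G'$, $\|g\|\le R$ and $1\le R^2\le c'n^{(2s-d)/(2d)}$. This is the classical rate for a Sobolev ball of radius $R$. It is required only as long as it is below a small multiple of $n^{-1/2}$.

**Theorem 2.** *Under (a)–(c), every radius adaptive sequence satisfies*

$$\mathbb E\big(R_P(\tilde f_n)-R_*\big)\ge e^{-C\delta\sqrt n}$$

*for large $n$, with $C$ depending also on the constants in (2). The hold-out with $\gamma_n=0$ and $\lambda_{\min}\le n^{-s/d}$ is radius adaptive.*

Thus the hold-out has an exponent of the best possible order among adaptive estimators. One might hope to do better for classification by validating the classification error itself. The opposite happens.

**Theorem 3.** *Assume (a)–(c) and $\lambda_{\min}\le n^{-4s/(3d)}$. Let $\tilde\lambda\in\Lambda_n$ minimize the number of errors of $\operatorname{sign}(\hat f^1_\lambda)$ on $J_1$, with ties broken in any way. Then, for large $n$,*

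$$\mathbb E\big(R_P(\hat f^1_{\tilde\lambda})-R_*\big)\ge\exp\{-Cn^{1/3}\log n\}.$$

We do not claim that Theorem 3 is sharp. Note also that Theorem 1 does not cover leave-one-out validation.

## 3 Proofs

Let $\nu:=2s/d>1$. To each $\lambda$ we associate the volume $\omega:=\lambda^{1/\nu}$. In the same way $\omega_0,\hat\omega,\omega_{\min}$ correspond to $\lambda_0,\hat\lambda,\lambda_{\min}$.

We work under $P_g$, where $g\in\mathcal H$ and $|g|_\infty\le G'$. The constants $c,C$ may change from line to line and depend only on $\mathcal H,\Pi,G',V,\tau$. In particular they do not depend on $\|g\|$ or $\delta$. For a subsample of size $m\in[\tau n,n]$, let $P_m$ and $\Pi_m$ be the empirical measures, and put

$$Y':=\tfrac{1+Y}2,\qquad\xi:=Y'-\sigma(g(X)),\qquad L(f):=P_m\big[\ell(Yf(X))-\ell(Yg(X))\big].$$

**Facts about Sobolev spaces.** By Birman and Solomjak [3], the $\varepsilon$-entropy of the unit ball of $\mathcal H$ in the uniform norm is at most $C\varepsilon^{-d/s}$.

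Fix a smooth $\psi$ with $0\le\psi\le1$, supported inside the unit cube and equal to $1$ on the concentric cube of half the side. Let $\psi_B$ be its rescaled copy on a cube $B$. For nonoverlapping cubes $B_1,\dots,B_J\subset S_0$ of volume $\omega\le1$,

$$\Big\|\sum_j\pm\psi_{B_j}\Big\|^2\le CJ\omega^{1-\nu}. \tag{3}$$

This is a direct computation for integer orders, and it follows for the others by interpolation.

**Lemma 1.** *Let $f\in\mathcal H$, $u=f-g$ and $0<\lambda\le1$. Then*

$$1\wedge|u|_\infty^2\le C\omega^{-1}\big(\Delta(f,g)+\lambda\|u\|^2\big). \tag{4}$$

*The same bound holds for $\sum_j(1\wedge\sup_{B_j}u^2)$, if $B_j\subset S_0$ are nonoverlapping cubes of volume $\omega$.*

*Proof.* Let $r=\omega^{1/d}$, and let $\Omega\subset S_0$ be a copy of a fixed cube or truncated cone, scaled by $r$. Let $[u]_\Omega$ be the Sobolev–Slobodeckij seminorm of order $s$ on $\Omega$, and let $a:=\sup_\Omega|u|$. The rescaled Sobolev embedding gives, for some $\kappa>0$,

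$$|u(x)-u(y)|\le C\big(a+r^{s-d/2}[u]_\Omega\big)(|x-y|/r)^\kappa,\quad x,y\in\Omega .$$

Hence either $a\le r^{s-d/2}[u]_\Omega$, or $|u|\ge a/2$ on a subset of $\Omega$ of volume at least $c\omega$. On that subset, $|\sigma(f)-\sigma(g)|\ge c(1\wedge a)$. In both cases,

$$\omega(1\wedge a^2)\le C\int_\Omega(\sigma(f)-\sigma(g))^2d\Pi+\lambda[u]_\Omega^2 .$$

By (b), each point of $S_0$ is the vertex of such a cone, which gives (4). Summing over the cubes gives the second claim. ∎

**An upper bound on the estimation error.** For fixed $f$, the Hellinger affinity of $P_f$ and $P_g$ is at most $1-\Delta(f,g)/4$. If $|f-g|_\infty\le1$, their $\chi^2$-divergence is at most $C\Delta(f,g)$. Therefore

$$\mathbb E\,e^{m\Delta(f,g)/4-mL(f)/2}\le1,\qquad\text{and}\qquad\mathbb E\,e^{mL(f)}\le e^{Cm\Delta(f,g)}\ \text{ if }|f-g|_\infty\le1. \tag{5}$$

The next lemma makes the first bound uniform in $f$. It is an information complexity inequality in the manner of [2, 19], with a Gaussian prior handled as in [8].

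**Lemma 2.** *For $\lambda,t>0$, with probability at least $1-e^{-t}$, all $f\in\mathcal H$ satisfy*

$$\tfrac14\Delta(f,g)\le L(f)+\tfrac\lambda2\|f\|^2+C\Big(\frac1{n\omega}+\frac tn\Big). \tag{6}$$

*Proof.* Let $E\subset\mathcal H$ be a finite dimensional subspace. Let $\zeta$ be a Gaussian vector in $E$, independent of the data, with density proportional to $\exp\{-m\lambda\|\zeta\|^2/4\}$. By (5), the random variable

$$Z:=\mathbb E_\zeta\exp\{m\Delta(\zeta,g)/4-mL(\zeta)/2\}$$

has mean at most $1$. For $f\in E$, substitute $f+\zeta$ for $\zeta$ in this integral, and use

$$\Delta(f+\zeta,g)\ge\tfrac12\Delta(f,g)-\tfrac1{16}\Pi\zeta^2,\qquad L(f+\zeta)\le L(f)+L'(f)\zeta+\tfrac18\Pi_m\zeta^2 .$$

By the symmetry of $\zeta$, deleting the terms linear in $\zeta$ from the exponent does not increase the integral. With $\mu:=(\Pi+\Pi_m)/2$ we obtain

$$Z\ge e^{m\Phi(f)/2}\,\mathbb E_\zeta e^{-m\mu(\zeta^2)/8}=e^{m\Phi(f)/2}\prod_j\Big(1+\frac{\mu_j}{2\lambda}\Big)^{-1/2}.$$

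Here $\Phi(f):=\Delta(f,g)/4-L(f)-\lambda\|f\|^2/2$, and $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of the form $\mu(\zeta^2)$ on $E$.

In $L_2(\mu)$, the unit ball of $E$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it takes at least $2^j$ balls of half that radius, so the entropy bound gives $\mu_j\le Cj^{-\nu}$. The product is therefore at least $e^{-C/\omega}$, and

$$\mathbb E\exp\{m\sup_E\Phi/2\}\le e^{C/\omega}.$$

Let $E$ increase to a dense subspace and apply Markov's inequality. ∎

Put

$$\mathcal E(\lambda):=\lambda\|g\|^2+\frac1{n\omega}+\frac tn .$$

The solution $f$ of (1) on the subsample satisfies $L(f)+\lambda\|f\|^2\le\lambda\|g\|^2$. So (6) and (4) imply

$$\Delta(f,g)+\lambda\|f-g\|^2\le C\mathcal E(\lambda),\qquad\text{and}\qquad1\wedge|f-g|_\infty^2\le C\mathcal E(\lambda)/\omega\ \text{ if }\lambda\le1. \tag{7}$$

It also satisfies the stationarity equation

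$$2\lambda\langle f,h\rangle=P_m\big[(Y'-\sigma(f))h\big]=P_m(\xi h)+\Pi_m\big[(\sigma(g)-\sigma(f))h\big],\quad h\in\mathcal H. \tag{8}$$

**A lower bound on the estimation error.** In [9], equation (8) is tested against one bump function to show that the sign is right. We test it against many bumps, aligned with the noise, to show that a small $\lambda$ must overfit. For interpolating estimators, related lower bounds appear in [5, 15].

**Lemma 3.** *There is $c_0>0$ with the following property. If $1/n\le\omega\le c_0$ and $\lambda\|g\|^2\le1/(n\omega)$, then with probability at least $1-Cne^{-c/\omega}$ the solution $f$ satisfies $\Delta(f,g)\ge c/(n\omega)$.*

*Proof.* Let $N:=n\omega\ge1$ and $u:=f-g$. By (7) with $t=1/\omega$, we may assume that $\lambda\|u\|^2+\lambda\|f\|^2\le C/N$.

Let $K\ge1$ be a constant to be chosen. If $c_0$ is small enough in terms of $K$, then $S_0$ contains $J\asymp1/(K\omega)$ nonoverlapping cubes $B_j$ of volume $K\omega$. Put $T_j:=\sum_i\xi_i\psi_{B_j}(X_i)$, and let $N_j$ be the number of sample points in $B_j$. Call $B_j$ *noisy* if

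$$|T_j|\ge c_1\sqrt{KN}\quad\text{and}\quad N_j\le C_1KN.$$

Suppose first that the sample size is Poisson with mean $m$. Then the pairs $(T_j,N_j)$ are independent, with $\mathbb ET_j^2\asymp KN$, $\mathbb ET_j^4\le C(KN)^2$ and $\mathbb EN_j\le CKN$. By the Paley–Zygmund and Markov inequalities, each cube is noisy with probability at least $p$, for suitable $p,c_1,C_1>0$ that do not depend on $K$. So at least $pJ/2$ cubes are noisy, except with probability $e^{-cJ}$. Conditioning on the sample size being $m$ multiplies this probability by at most $e\sqrt m$.

Apply (8) to $h:=\sum_{j\text{ noisy}}\operatorname{sign}(T_j)\psi_{B_j}$. By (3), $\lambda\|h\|^2\le CK^{-\nu}$. With $u_j:=1\wedge\sup_{B_j}|u|$, we get

$$\frac c{\sqrt{KN}}\le P_m(\xi h)\le CK\omega\sum_ju_j+2\lambda\|f\|\|h\|\le C\Big(K\omega\sum_ju_j^2\Big)^{1/2}+\frac C{\sqrt{K^\nu N}} .$$

Since $\nu>1$, we can fix $K$ so that the last term is at most half of the left side. Then $\omega\sum_ju_j^2\ge c/N$.

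Now divide each $B_j$ into equal cubes of volume $\theta\omega$. Lemma 1, applied to these cubes, gives

$$c\theta/N\le\theta\omega\sum_ju_j^2\le C\Delta(f,g)+C\theta^\nu\lambda\|u\|^2\le C\Delta(f,g)+C\theta^\nu/N .$$

Taking $\theta$ to be a small constant completes the proof. ∎

**Consequences for the selected parameter.** Let $t\ge1/c_0$. For all $\lambda\in\Lambda_n$ and all $v$, apply Lemma 2 to $I_v$, and apply (5) and Markov's inequality to $J_v$, conditionally on $I_v$. When $\omega\le1/t$, apply also Lemma 3 to $I_1$. This gives an event $\mathcal G$ of probability at least $1-Cn^{A+1}e^{-ct}$, on which (6) and (7) hold for all $\lambda\in\Lambda_n$ and all $I_v$, and

$$\Delta(\hat f^1_\lambda,g)\ge\frac c{n\omega}\qquad\text{if }\ t\omega\le1\ \text{ and }\ \lambda\|g\|^2\le\frac1{n\omega}. \tag{9}$$

Let $CV_g$ be the value of the validation criterion when every $\hat f^v_\lambda$ is replaced by $g$. On $\mathcal G$,

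$$CV(\lambda)-CV_g\ge c\Delta(\hat f^1_\lambda,g)-Ct/n\quad\text{for all }\lambda\in\Lambda_n.$$

Call $\lambda_0\in\Lambda_n$ a *reference value* if $\lambda_0\le1$ and $\mathcal E(\lambda_0)\le c_2\omega_0$, where $c_2$ is so small that (7) gives $|\hat f^v_{\lambda_0}-g|_\infty<1$. For such a value, $CV(\lambda_0)-CV_g\le C\mathcal E(\lambda_0)$ on $\mathcal G$.

From now on, until the proof of Theorem 3, write $\bar f:=\hat f^1_{\hat\lambda}$. Comparing the last two bounds, we find that on $\mathcal G$

$$\Delta(\bar f,g)\le C(\mathcal E(\lambda_0)+\gamma_n),\qquad\text{and}\qquad\hat\lambda\ge\lambda_0\ \text{ if }\ \gamma_n\ge C\mathcal E(\lambda_0). \tag{10}$$

We need one more inequality, which will exclude large values of $\hat\lambda$. Let $h\in\mathcal H$ and $\varphi:=g-h$. On $\mathcal G$, if $\hat\lambda\ge\lambda_0$, then

$$\hat\lambda\big(\|\bar f-h\|^2-\|h\|^2\big)\le C\mathcal E(\lambda_0)+|P_m(\xi\varphi)|+|\bar f-g|_\infty\Pi_m|\varphi|, \tag{11}$$

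where the empirical measures refer to $I_1$. To prove this, test (8) against $\bar f-h=(\bar f-g)+\varphi$. The left side equals $\hat\lambda(\|\bar f\|^2+\|\bar f-h\|^2-\|h\|^2)$. By the convexity of $\ell$, and by (6) at $\lambda_0$,

$$P_m\big[(Y'-\sigma(\bar f))(\bar f-g)\big]\le-L(\bar f)\le\tfrac{\lambda_0}2\|\bar f\|^2+C\mathcal E(\lambda_0).$$

The contribution of $\varphi$ is bounded by the last two terms of (11).

**Proof of the upper bound in Theorem 1.** Let

$$\beta:=\frac{b_n}{n\delta^2}=\frac1{\delta\sqrt n}\vee\omega_{\min}\vee\frac{\gamma_n}{\delta^2}.$$

Then $\beta\to0$ and $n\delta^2\beta^2\ge1$. We will choose a large constant $K$, and then a constant $\varepsilon$ that is small in terms of $K$. Take $g=f_*$ and $t=\varepsilon b_n$. By Hoeffding's inequality, we may add to $\mathcal G$ the condition $|P_m(\xi f_*)|\le C\sqrt{t/n}$, at a cost of $2e^{-t}$ in probability. We show that $\hat f_n$ has the Bayes sign on $S_0$ whenever this event occurs.

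Choose $\lambda_0\in\Lambda_n$ between $\beta^{(1+\nu)/2}$ and $2\beta^{(1+\nu)/2}$. This is possible because $\lambda_{\min}\le\beta^\nu$. Then $\lambda_0/\beta\to0$ and $\omega_0/\beta\to\infty$. Hence, for large $n$, $\mathcal E(\lambda_0)\le2\varepsilon\delta^2\beta$ and $\lambda_0$ is a reference value.

First we claim that

$$\hat\omega\ge\beta\vee\frac K{\delta\sqrt n}. \tag{12}$$

If $\gamma_n\ge C\mathcal E(\lambda_0)$, this follows from (10), since $\hat\omega\ge\omega_0\ge K\beta$. Otherwise $\gamma_n\le C\varepsilon\delta^2\beta<\delta^2\beta$, and so $\beta=(\delta\sqrt n)^{-1}\vee\omega_{\min}$. Since $\hat\omega\ge\omega_{\min}$, it only remains to exclude $\hat\omega<K/(\delta\sqrt n)$.

In that case $\beta\le K/(\delta\sqrt n)$, so that $t\hat\omega\le\varepsilon K^2\le1$. Also $n\hat\omega\hat\lambda\|f_*\|^2\to0$, because $\nu>1$. Then (9) and (10) give

$$c\delta^2\beta/K^2\le c/(n\hat\omega)\le\Delta(\bar f,f_*)\le C\varepsilon\delta^2\beta,$$

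which is false for small $\varepsilon$. This proves (12).

Next fix any $\lambda_+\in(0,1]$. We claim that $\hat\lambda\le\lambda_+$ for large $n$. Otherwise, comparison with the zero function gives $\|\bar f\|^2\le\ell(0)/\lambda_+$, while $\Delta(\bar f,f_*)\le C\beta$ by (10). So (4), with $\omega=\sqrt\beta$, yields $|\bar f-f_*|_\infty=o(1)$. Now (11) with $h=0$ gives $\lambda_+\|\bar f\|^2=o(1)$. Both $o(1)$ bounds are nonrandom, and together they contradict $|f_*|_\infty>0$.

The two claims imply

$$\mathcal E(\hat\lambda)/\hat\omega\le\lambda_+^{1-1/\nu}\|f_*\|^2+\delta^2/K^2+\varepsilon\delta^2 .$$

For suitable $K,\varepsilon,\lambda_+$, inequality (7) therefore gives $|\hat f_n-f_*|_\infty\le\delta$. Since $|f_*|\ge2\delta$ on $S_0$, the excess risk is zero. The exceptional probability is at most $Cn^{A+1}e^{-c\varepsilon b_n}$, and $b_n\ge\delta\sqrt n$ absorbs the polynomial factor. ∎

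**The alternative distribution.** All three lower bounds use the same change of measure. Since $\eta=\tanh(f_*/2)$, there is an interior point $x_0$ of $S_0$ near which $|f_*|\le C_2\delta$, with $C_2$ depending only on $G$. Let $B$ be the cube of small volume $W$ centred at $x_0$, and let $B'$ be the concentric cube of half the side. Put

$$g_W:=f_*-\operatorname{sign}(f_*(x_0))\,(C_2+1)\delta\,\psi_B,\qquad U:=\delta^2W .$$

On $B'$ the functions $g_W$ and $f_*$ have opposite signs, and $|g_W|\ge\delta$. For small $W$,

$$|g_W|_\infty\le G':=G+C_2+1,\qquad\|g_W\|^2\le CUW^{-\nu},\qquad\Delta(g_W,f_*)\le CU. \tag{13}$$

Say that $f$ is *misled* if $\operatorname{sign}f\ne\operatorname{sign}f_*$ on a subset of $B'$ of measure at least $\Pi(B')/2$. At any point of $B'$ where these signs agree, $|\sigma(f)-\sigma(g_W)|\ge c\delta$. Hence there is $c_3>0$ such that $f$ is misled whenever $\Delta(f,g_W)\le c_3U$.

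**Lemma 4.** *If an estimator is misled with probability at least $1/2$ under $P_{g_W}$, then its expected excess risk under $P$ is at least $c\delta We^{-CnU}$.*

*Proof.* A misled function has excess risk at least $c\delta W$ under $P$. By (13), $\chi^2(P_{g_W},P)\le CU$. By the Cauchy–Schwarz inequality, every event $F$ satisfies $P_{g_W}^n(F)^2\le P^n(F)(1+CU)^n$. ∎

**Proof of the lower bound in Theorem 1.** We will choose a small constant $\varepsilon$, and then a constant $\theta\le\varepsilon/2$ that is small in terms of $\varepsilon$. Put

$$M:=\theta^{-\nu-1},\qquad W:=M\beta,\qquad g:=g_W,\qquad t:=b_n=nU/M.$$

Since $1/(nU)\le W/M^2$, (13) gives

$$\mathcal E(\lambda)\le CU\Big[\Big(\frac\omega W\Big)^\nu+\frac W{M^2\omega}+\frac1M\Big].$$

Let $\varphi:=g-f_*$. Under $P_g$, with probability tending to $1$, the event $\mathcal G$ occurs and, by Chebyshev's inequality,

$$|P_m(\xi\varphi)|\le\theta U,\qquad\Pi_m|\varphi|\le C\delta W.$$

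We show that $\hat f_n$ is then misled.

Choose $\lambda_0\in\Lambda_n$ with $\theta W\le\omega_0\le2\theta W$, which is possible since $\theta W\ge\beta\ge\omega_{\min}$. Then $\mathcal E(\lambda_0)\le C\theta^\nu U$, so $\lambda_0$ is a reference value for small $\theta$. As $\gamma_n\le U/M$, (10) gives

$$\Delta(\bar f,g)\le C\theta^\nu U. \tag{14}$$

To pass from $\bar f$ to the refitted classifier, we locate $\hat\lambda$.

Suppose that $\hat\omega>\varepsilon W$. Then (7) gives $\|\bar f-g\|^2\le CUW^{-\nu}$, because $M\ge\varepsilon^{-\nu-1}$. By (14), and by (4) at $\lambda_0$,

$$|\bar f-g|_\infty\le C\theta^{(\nu-1)/2}\delta\le\delta .$$

It follows that $|\bar f-f_*|\ge\delta$ on $B'$. On the other hand, $\Delta(\bar f,f_*)\le CU$ by (13) and (14). Apply (4) to the pair $\bar f,f_*$, with $\omega$ a large constant multiple of $W$. This gives $\|\bar f-f_*\|^2\ge cUW^{-\nu}$, which tends to infinity. Now (11) with $h=f_*$ yields

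$$c\varepsilon^\nu U\le C\big(\theta^\nu+\theta+\theta^{(\nu-1)/2}\big)U,$$

which is false for small $\theta$. Hence $\hat\omega\le\varepsilon W$.

Suppose next that $1/(n\hat\omega)>\varepsilon U$. Then $t\hat\omega\le1/(\varepsilon M)\le1$ and $\hat\omega\le W/(\varepsilon M^2)$. So, for small $\theta$,

$$\hat\lambda\|g\|^2\le CU(\varepsilon M^2)^{-\nu}\le\varepsilon U<1/(n\hat\omega).$$

By (9), $\Delta(\bar f,g)\ge c\varepsilon U$, which contradicts (14). Hence $1/(n\hat\omega)\le\varepsilon U$.

Together these bounds give $\mathcal E(\hat\lambda)\le C\varepsilon U$. By (7) for the subsample $I_0$, we have $\Delta(\hat f_n,g)\le C\varepsilon U\le c_3U$, so $\hat f_n$ is misled. By Lemma 4, the expected excess risk under $P$ is at least $c\delta We^{-CMb_n}$. Since $M$ is a constant and $\delta W\ge n^{-1/2}$, the theorem follows. ∎

**Proof of Theorem 2.** The first part is a two point argument of the kind used for constrained risk inequalities [4]. Take $W=M/(\delta\sqrt n)$. By (13), $\|g_W\|\le R$ with

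$$R^2=CUW^{-\nu}=C\delta^{1+\nu}M^{1-\nu}n^{(\nu-1)/2}.$$

If $M$ is a large constant, this radius is admissible in (2) for large $n$. The right side of (2) is then at most $CC'UM^{-2\nu/(\nu+1)}$. For large $M$, Markov's inequality shows that $\tilde f_n$ is misled with probability at least $1/2$ under $P_{g_W}$. Lemma 4 applies with $nU=M\delta\sqrt n$.

For the second part, let $g$ and $R$ be as in (2), and put $w:=(nR^2)^{-1/(\nu+1)}$. Then $w\ge(c')^{-1/(\nu+1)}n^{-1/2}\ge\omega_{\min}$ for $c'\le1$. Choose $\lambda_0\in\Lambda_n$ with $w\le\omega_0\le2w$, and let $t=1/w$. We get

$$\mathcal E(\lambda_0)\le\frac C{nw}=C\big(R^{2d}n^{-2s}\big)^{1/(2s+d)},$$

and $\lambda_0$ is a reference value if $c'$ is small. For the hold-out, $\hat f_n=\bar f$, so (10) gives the required bound on $\mathcal G$. Since $t\ge n^{1/(\nu+1)}$ and $\Delta\le1$, the complement of $\mathcal G$ contributes at most $1/n$ for large $n$. ∎

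**Proof of Theorem 3.** Let $W:=n^{-2/3}\log n$ and $g:=g_W$, and work under $P_g$. For a small constant $\theta$, choose $\lambda\in\Lambda_n$ with $\theta W\le\omega\le2\theta W$. We first show that, with probability tending to $1$,

$$|\hat f^1_\lambda-g|_\infty\le C\theta^{(\nu-1)/2}\delta. \tag{15}$$

At this scale (7) is too weak. We therefore linearize the estimator, as in the Bahadur representations for smoothing splines [16].

Equip $\mathcal H$ with the inner product

$$\langle u,v\rangle_*:=\Pi(\sigma'(g)uv)+2\lambda\langle u,v\rangle .$$

Applied to small multiples of $u$, (4) gives $|u|_\infty^2\le C\|u\|_*^2/\omega$. So the reproducing kernel of this inner product satisfies $\|k_x\|_*^2\le C/\omega$ for $x\in S_0$. Put

$$z:=\frac1m\sum_{i\in I_1}\xi_ik_{X_i},\qquad\rho^2:=\frac{\log n}{n\omega}\to0.$$

With probability tending to $1$,

$$\|z\|_*\le\rho,\qquad|z|_\infty\le C\rho,\qquad\big|(\Pi_m-\Pi)(\sigma'(g)uv)\big|\le C\rho\|u\|_*\|v\|_*\ \text{ for all }u,v. \tag{16}$$

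The first bound follows from $\mathbb E\|z\|_*^2\le C/(n\omega)$. For the second, the variables $\xi_ik_x(X_i)$ are centred, and both their absolute values and their variances are at most $C/\omega$. Apply Bernstein's inequality on a net of polynomial size in $S_0$. Such a net suffices because $\|z\|\le\lambda^{-1/2}$ and $\mathcal H$ embeds in a Hölder space.

The third bound is Rudelson's inequality, in the following form [13, Lemma 1 and the remark after it]. If $Z_i$ are i.i.d. vectors in a separable Hilbert space, with $\|Z_i\|\le b$ and $\|\mathbb EZ_i\otimes Z_i\|\le1$, then

$$\mathbb P\Big\{\Big\|\frac1m\sum_iZ_i\otimes Z_i-\mathbb EZ_1\otimes Z_1\Big\|\ge x\Big\}\le(2m)^2\exp\Big\{-\frac{mx^2}{16b^2+8b^2x}\Big\}.$$

We use it with $Z_i=\sigma'(g(X_i))^{1/2}k_{X_i}$ and $b^2=C/\omega$.

Let $F$ be the functional in (1) for the subsample $I_1$. Since $P_m(\xi v)=\langle z,v\rangle_*$,

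$$F'(g+z)v=(\Pi_m-\Pi)(\sigma'(g)zv)+\Pi_m\big[(\sigma(g+z)-\sigma(g)-\sigma'(g)z)v\big]+2\lambda\langle g,v\rangle .$$

By (16), this is at most $C(\rho^2+\sqrt\lambda\|g\|)\|v\|_*$ in absolute value. Our choice of $W$ gives $\rho^4/\omega\to0$, and (13) gives $\lambda\|g\|^2\le C\theta^{\nu-1}\delta^2\omega$. So, for large $n$,

$$|F'(g+z)v|\le a\|v\|_*,\qquad a:=C\theta^{(\nu-1)/2}\delta\sqrt\omega.$$

For $|v|_\infty\le1$, Taylor's formula and (16) now yield

$$F(g+z+v)\ge F(g+z)-a\|v\|_*+c\|v\|_*^2 .$$

On the sphere $\|v\|_*=2a/c$ we have $|v|_\infty\le Ca/\sqrt\omega\le1$, and so $F(g+z+v)>F(g+z)$. By convexity, $\|\hat f^1_\lambda-g-z\|_*\le2a/c$. This proves (15).

It remains to analyse the validation step. Let $D(f)$ be the excess risk of $f$ under $P_g$. Outside $B$ we have $|g|\ge2\delta$ on $S_0$. Hence, for small $\theta$, (15) gives

$$D(\hat f^1_\lambda)\le C\theta^{(\nu-1)/2}\delta W.$$

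Any $f$ that is not misled has $D(f)\ge D_0:=c\delta W$. Choose $\theta$ so that $D(\hat f^1_\lambda)<D_0/5$.

For fixed $f$, the variable

$$I\{Y\ne\operatorname{sign}f(X)\}-I\{Y\ne\operatorname{sign}g(X)\}$$

has mean $D(f)$ and second moment at most $\Pi(B)+D(f)/\delta$. By Bernstein's inequality, its average over $J_1$ is within $(D(f)+D_0)/4$ of $D(f)$, except with probability $2e^{-cnU}$. Conditionally on $I_1$, this holds for all the candidates at once with probability tending to $1$, since there are at most $n^A$ of them.

On that event the average is less than $D_0/2$ for $\hat f^1_\lambda$, and at least $D_0/2$ for every candidate that is not misled. So the selected classifier is misled. Lemma 4, with $nU\le n^{1/3}\log n$, completes the proof. ∎
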